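\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}

\title{The Vapnik-Chervonenkis Dimension of the Lyapunov Inequality\\
and the Sample Complexity of Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample bounds that statistical learning theory gives for uncertain linear and bilinear matrix inequalities contain logarithms of the matrix size and of the accuracy. In this paper, we ask whether these factors are really present for the highly structured inequalities of quadratic stability and static output feedback, and we show that they are. First, we prove that the Vapnik-Chervonenkis dimension (VC-dimension) of the Lyapunov inequality with $n$ states is $(\frac12+o(1))n^2\log_2 n$. Second, we prove that the optimal number of sampled plants for quadratic stabilization by static output feedback, with accuracy $\eps$ and confidence $1-\delta$, is of order $(n^2\ln(n/\eps)+\ln(1/\delta))/\eps$. This holds for every $\eps\le1/32$ when the numbers of inputs and outputs are proportional to $n$, and already for a single scalar gain when $\eps\le n^{-1-\gamma}$ with $\gamma>0$ fixed. The lower bound covers sequential algorithms with unlimited computing power. Since state feedback needs no factor $\ln(n/\eps)$, output feedback is harder in a purely statistical sense.
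\end{abstract}

\section{Introduction}

Statistical learning theory tells us how many random samples of an uncertain plant suffice for a design based on them to work on most other plants. The answer depends on the VC-dimension of the design constraint. Upper bounds on this parameter for several stabilization problems were obtained by \citet{VB}, and explicit sample sizes for nonconvex design by \citet{ATC}.

\citet{CDTVW} applied this approach to uncertain linear and bilinear matrix inequalities (LMIs and BMIs) with arbitrary dependence on the uncertainty. For strict inequalities of size $n$ in $m$ variables they bounded the VC-dimension by $2m\lg(4\eu n^2)$, where $\lg$ is the binary logarithm, and they illustrated the result on static output feedback. At accuracy $\eps$, their sample size exceeds $m/\eps$ by the factors $\ln n$ and $\ln(1/\eps)$.

There are good reasons to suspect that these factors are artifacts. Neither appears in the scenario approach to convex problems \citep{CC,CG}, which has been extended to some nonconvex programs \citep{MSL,GZMGL} and, with a posteriori guarantees, to general ones \citep{CGR}. A large VC-dimension does not even imply that many samples are needed \citep{BJ}. Moreover, the inequalities of control are far from general. In the Lyapunov inequality $A^TX+XA\prec0$, the roughly $n^4/4$ coefficients of the LMI are all determined by the $n^2$ entries of $A$. Closing the loop with a scalar gain adds just one variable, and the problem is convex once that variable is fixed.

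The contribution of this paper is to show that both factors survive this structure. We first determine the VC-dimension of the Lyapunov inequality, including the leading constant: each entry of $X$ contributes $(1+o(1))\lg n$, as much as a variable can contribute in any LMI of size $n$. We then determine the sample complexity of static output feedback up to a constant, in two regimes, one of which includes plants with one input and one output. It exceeds that of state feedback by the factor $\ln(n/\eps)$ at fixed confidence. To our knowledge, no lower bound beyond the order $n^2$ was known for the first quantity, and none beyond $n^2/\eps$ for the second. The recent NP-hardness results for output feedback \citep{Lof,ACNT} concern computation, which is unrestricted here.

The upper bounds follow from classical tools, and the new results are the lower bounds. They rest on a method for making one Lyapunov inequality test almost $n$ unrelated conditions on $X$ at once. The earlier ideas that enter the proofs are discussed in Remarks~\ref{rem:vc} and~\ref{rem:related}.

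\section{Problem Formulation}

We write $\He(M)\doteq M+M^T$ and $[k]\doteq\{1,\dots,k\}$, and $e_u$ denotes a standard unit vector. Since the dependence on the uncertain parameters is arbitrary, we take the plant itself as the uncertainty $q$.

\begin{problem}[Uncertain Lyapunov inequality]\label{p:lyap}
The uncertainty is $q=A\in\R^{n\times n}$ and the design parameter is $\theta=X=X^T\succ0$. The constraint is
\begin{equation}\label{eq:lyap}
\He(XA)\prec0 .
\end{equation}
\end{problem}

\begin{problem}[Uncertain static output feedback]\label{p:sof}
Let $n_u,n_y\in[n]$. The uncertainty is $q=(A,B,C)\in\R^{n\times n}\times\R^{n\times n_u}\times\R^{n_y\times n}$ and the design parameter is $\theta=(X,F)$, with $X=X^T\succ0$ and $F\in\R^{n_u\times n_y}$. The constraint is
\begin{equation}\label{eq:sof}
\He\big(X(A+BFC)\big)\prec0 .
\end{equation}
\end{problem}

The number of design variables is $m=n(n+1)/2$ in Problem~\ref{p:lyap} and $m=n(n+1)/2+n_un_y\le2n^2$ in Problem~\ref{p:sof}.

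\begin{definition}[Violation and feasibility]
Given a probability measure $P$ on plants, $V(\theta)$ is the probability that $\theta$ violates the constraint of a plant drawn from $P$. The measure is \emph{feasible} if $V(\theta)=0$ for some $\theta$.
\end{definition}

\subsection{Randomized Algorithms}

A randomized algorithm has access to $P$ only through independent samples. It may use internal randomness, unlimited computation and any stopping rule. This model includes one-shot methods as well as schemes that alternate design and validation, such as Algorithm~2 of \citet{CDTVW}. Design and validation samples are both counted.

\begin{definition}[Sample complexity]
An algorithm is \emph{$(\eps,\delta)$-correct} if, for every feasible $P$, it returns $\theta$ with $V(\theta)\le\eps$ with probability at least $1-\delta$. Its cost is the supremum, over feasible $P$, of the expected number of samples. The \emph{sample complexity} $N^*(\eps,\delta)$ is the infimum of the costs of the $(\eps,\delta)$-correct algorithms.
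\end{definition}

\section{Vapnik-Chervonenkis Theory and Induced Matchings}

In this section, we collect the known results that we need. Given $N$ plants, each $\theta$ produces a pattern of satisfied and violated constraints. The \emph{shatter coefficient} $\mathbb S(N)$ is the largest possible number of patterns. The plants are \emph{shattered} if all $2^N$ patterns occur, and the \emph{VC-dimension} is the largest size of a shattered set. For $N\ge8/\eps$ independent samples, \citet{BEHW} show that
\begin{equation}\label{eq:behw}
\Pr\{\text{some $\theta$ with $V(\theta)>\eps$ satisfies all $N$ constraints}\}\le2\,\mathbb S(2N)\,2^{-\eps N/2}.
\end{equation}

By a theorem of \citet{War}, the complement of the union of the zero sets of $N\ge m$ polynomials of degree at most $D$ in $\R^m$ has at most $(4\eu DN/m)^m$ connected components. This has the following routine consequence.

\begin{lemma}\label{l:warren}
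Consider a strict or nonstrict matrix inequality of size $n$ whose entries are polynomials of degree at most $\kappa$ in $\theta\in\R^m$. Then $\mathbb S(N)\le(4\eu\kappa nN/m)^m$ for $N\ge m$.
\end{lemma}

\begin{proof}
Write the constraints as $M_i(\theta)\succ0$ or $M_i(\theta)\succeq0$, and choose one point $\theta$ for each pattern. Let $\tau>0$ be smaller than the modulus of every nonzero eigenvalue of the $M_i$ at these points. Replace $M_i$ by $M_i-\tau I$ in the strict case and by $M_i+\tau I$ in the nonstrict case. At the chosen points, the new matrices are nonsingular, and they are positive definite exactly when the old constraint holds. Their inertia is constant on each component of the set where none of their $N$ determinants vanishes. Hence the chosen points lie in different components, and Warren's theorem applies with $D=\kappa n$.
\end{proof}

A matching in a graph is \emph{induced} if the graph has no other edge among the vertices of the matching.

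\begin{lemma}[{\citealp[Sections 1.2 and 2.1]{AMS}}]\label{l:ams}
There are graphs on $\nu$ vertices with $(1-o(1))\nu^2/2$ edges whose edge set is partitioned into induced matchings of a common size $k=\nu^{1-o(1)}$, as $\nu\to\infty$.
\end{lemma}

The construction is written there for $\nu=C^j$. Other values of $\nu$ are obtained by passing to a densest induced subgraph before the matchings are cut into pieces of equal size.

The last lemma is a discrete form of the construction of \citet{GLM} for boxes on the torus. A short proof along their lines is included in Appendix~\ref{a:vc}.

\begin{lemma}\label{l:glm}
There are $T=(1-o(1))k\lg k$ vectors $b^1,\dots,b^T\in\{0,\dots,k\}^k$ such that every subset of $[T]$ is equal to $\{t: z_i=b^t_i\text{ for some }i\}$ for some $z\in[k]^k$.
\end{lemma}

\section{Main Results}

\subsection{The VC-Dimension of the Lyapunov Inequality}

\begin{theorem}[VC-dimension]\label{t:vc}
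As $n\to\infty$, the VC-dimension of Problem~\ref{p:lyap} is
\[
d_n=\big(\tfrac12+o(1)\big)\,n^2\lg n .
\]
The same holds if $X$ is restricted to any neighborhood of the identity.
\end{theorem}

\noindent\textbf{Proof.} See Appendices~\ref{a:block} and~\ref{a:vc}.

\medskip
For this problem the general bound of \citet{CDTVW} is $(2+o(1))n^2\lg n$, so it loses only a factor of four. Combining Theorem~\ref{t:vc} with the quantitative fundamental theorem of learning \citep[Theorem~6.8]{SB} gives the cost of estimating all probabilities of violation at once.

\begin{corollary}
Let $\eps$ and $\delta$ be small and $n$ large. In Problem~\ref{p:lyap}, the worst-case number of samples needed for the empirical violation to be within $\eps$ of $V(X)$ for all $X$, with probability $1-\delta$, is $\Theta\big((n^2\ln n+\ln(1/\delta))/\eps^2\big)$.
\end{corollary}

\begin{remark}[Role of the induced matchings]\label{rem:vc}
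It is known that a conjunction of $k$ simple conditions can gain a factor $\lg k$ in VC-dimension \citep{EA,CMK,GLM}. In a general LMI, the conditions can simply be placed on the diagonal. In \eqref{eq:lyap}, the $u$-th diagonal entry is the product of row $u$ of $X$ with column $u$ of $A$, up to a factor two, but this column also meets every other row of $X$. We remove these cross terms by supporting $X$ on the graph of Lemma~\ref{l:ams} and letting each plant read one induced matching. Since the graph is nearly complete, almost no variables are lost. \citet{BLM} used induced matchings in a similar way to avoid interference in communication channels.
\end{remark}

\subsection{Sample Complexity Bounds}

Theorem~\ref{t:vc} does not make Problem~\ref{p:lyap} expensive to solve, because a convex program does not need uniform convergence. The next theorem shows that no such shortcut exists for output feedback.

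\begin{theorem}[Static output feedback]\label{t:sof}
For Problem~\ref{p:sof} and all $\eps,\delta\in(0,1)$,
\begin{equation}\label{eq:up}
N^*(\eps,\delta)\le\Big\lceil\frac4\eps\Big(m\ln\frac{192n}{\eps}+\ln\frac2\delta\Big)\Big\rceil ,
\end{equation}
and any solution of this many sampled constraints is $(\eps,\delta)$-correct.

Conversely, for every $\gamma\in(0,1]$ there are $c_\gamma>0$ and $n_\gamma$ with the following property. Let $n\ge n_\gamma$, $\eps\le1/32$ and $\delta\le1/8$, and suppose that
\begin{itemize}
\item[\rm(i)] $\eps\le n^{-1-\gamma}$, with arbitrary $n_u,n_y\ge1$; or
\item[\rm(ii)] $n_u,n_y\ge\gamma n$.
\end{itemize}
Then
\begin{equation}\label{eq:low}
N^*(\eps,\delta)\ge\frac{c_\gamma}\eps\Big(n^2\ln\frac n\eps+\ln\frac1\delta\Big).
\end{equation}
The bound \eqref{eq:low} holds even if the algorithm only has to return a gain $F$ for which some $X\succ0$ with $V(X,F)\le\eps$ exists.
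\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{a:sof}.

\medskip
Since $m\le2n^2$, the two bounds match. The product $\ln n\cdot\ln(1/\eps)$ in Corollary~2 of \citet{CDTVW} can therefore be replaced by the sum, and neither summand can be dropped. In both regimes, sequential validation saves at most a constant factor in the worst-case total number of samples. The lower bound also applies to the $\mathcal H_\infty$ inequality in the example of that paper, which reduces to \eqref{eq:sof} when the performance channels vanish.

\begin{remark}[Three easier problems]
For Problem~\ref{p:lyap}, one may minimize the Frobenius norm of $X$ subject to $X\succeq I$ and $\He(XA)\preceq-I$ on the samples. By \citet{CG}, $O((n^2+\ln(1/\delta))/\eps)$ samples suffice. The same is true of state feedback ($C=I$), with up to $n^2$ gain entries, which is convex in $X^{-1}$ and $FX^{-1}$. Finally, suppose that a scalar gain is only required to make $A+BFC$ Hurwitz. By the Routh-Hurwitz criterion, as in \citet{VB}, we have $\mathbb S(N)=O(n^2N)$, so $O(\ln(n/(\eps\delta))/\eps)$ samples suffice. Thus a stabilizing scalar gain is cheap, and a certificate for a given gain costs no logarithm. Finding a scalar gain that admits a common certificate costs $n^2\ln(n/\eps)/\eps$ in case~(i).
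\end{remark}

\begin{remark}[Comments on the proof and related results]\label{rem:related}
In case (i), the plants force the entries of $X$ to compute about $n^2$ digits of the gain in a large base. Further plants rule out wrong values of these digits, and the algorithm has to wait until almost all wrong values have been seen. This last step is the coupon-collector argument used for proper learning, see \citet{BHMZ}. The digits are computed by repeatedly folding a parabola. Such foldings go back to \citet{BN} and \citet{KP}, and they are related to the sawtooth expansion of \citet{Yar} and to the polytopes with parabolic shadows of \citet{BDHM}. That one concave quadratic term can force discrete choices is familiar from \citet{PV}. The new step is to realize all this by inequalities of the form \eqref{eq:sof}, in such a way that an algorithm cannot escape by violating a fraction $\eps$ of them.
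\end{remark}

\section{Semidefinite and Discrete-Time Constraints}

For the nonstrict Lyapunov inequality, Theorem~3 of \citet{CDTVW} gives a bound of order $n^3$. The true value is asymptotically the same as in the strict case.

\begin{corollary}
Theorem~\ref{t:vc} remains valid if \eqref{eq:lyap} is replaced by $\He(XA)\preceq0$, by $A^TXA\prec X$ or by $A^TXA\preceq X$.
\end{corollary}

\begin{proof}
Lemma~\ref{l:warren} gives the same upper bound in all cases. In Appendix~\ref{a:vc}, each pattern is realized by an $X$ for which every $\He(XA)$ is either negative definite or has a positive eigenvalue. So the same set is shattered in the nonstrict case. Its members are Hurwitz, since one pattern satisfies them all. Hence $\tilde A\doteq(I+A)(I-A)^{-1}$ exists, and the identity $(I-A)^T(\tilde A^TX\tilde A-X)(I-A)=2\He(XA)$ gives the discrete-time cases.
\end{proof}

\section{Conclusions}

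In this paper, we found the asymptotic VC-dimension of the Lyapunov inequality, and the order of the sample complexity of static output feedback in two regimes. In these regimes, the logarithmic factors of learning theory cannot be removed by any algorithm. The results are worst-case and require large $n$. The hard plants are badly conditioned, so better bounds under a stability margin are not excluded. We have not determined the sample complexity outside the two regimes, in particular for a scalar gain with $\eps\ge1/n$.

\appendix

\section{Lyapunov Inequalities with a Prescribed Block}\label{a:block}

Let $\eta>0$ and $U\subset[n]$. We partition $n\times n$ matrices according to $U$ and its complement, keeping the original labels of rows and columns, and we define
\[
\Phi(D,W,E)\doteq-\begin{bmatrix}D&E^T\\ W&\eta^{-3/2}I\end{bmatrix}.
\]

\begin{lemma}\label{l:block}
Let $Y$ be a fixed symmetric matrix with $Y_{11}=0$, and let $X=I+\eta Y$. Let $D,W,E$ depend on $\eta$ so that, as $\eta\to0$,
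\[
D=O(1),\qquad E=O(\eta^{-2}),\qquad X_{22}W+E=O(1),
\]
and so that $H\doteq\He(D+\eta Y_{12}W)$ does not depend on $\eta$. Then $H$ is the $(1,1)$ block of $-\He(X\Phi(D,W,E))$. If $H\succ0$, then $\He(X\Phi(D,W,E))\prec0$ for all small $\eta$.

The hypotheses hold in particular if $W=-E=K/\eta$ and $D,K$ are constant, in which case $H=\He(D+Y_{12}K)$.
\end{lemma}

\begin{proof}
Since $X_{11}=I$, the blocks of $-\He(X\Phi)$ are
\begin{align*}
(1,1):&\quad H,\\
(2,1):&\quad \eta Y_{21}D+\eta^{-1/2}Y_{21}+X_{22}W+E=O(\eta^{-1/2}),\\
(2,2):&\quad 2\eta^{-3/2}X_{22}+\eta\He(Y_{21}E^T)=2\eta^{-3/2}I+O(\eta^{-1}).
\end{align*}
For small $\eta$ the last block is positive definite, and its Schur complement is $H-O(\eta^{1/2})$. In the special case, $X_{22}W+E=Y_{22}K$.
\end{proof}

Next, we fix the support of $Y$. Let $a\nu\le n$ and take the graph of Lemma~\ref{l:ams}. Assign disjoint sets of $a$ state indices to its vertices, and call the other $n-a\nu$ indices \emph{spare}. Orient the edges arbitrarily. An edge from the set $I$ to the set $J$ determines the $a\times a$ submatrix $Y[I,J]$, which we call a \emph{tile}. In what follows, $Y$ is symmetric with zero diagonal, and each of its nonzero entries lies in a tile, in a transposed tile, or in a spare row or column. If $(I_1,J_1),\dots,(I_k,J_k)$ are the edges of one matching, the fact that it is induced gives
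\begin{equation}\label{eq:induced}
Y[I_i,I_j]=0\ \text{ for all } i,j,\qquad Y[I_i,J_j]=0\ \text{ for } i\ne j .
\end{equation}

\section{Proof of Theorem~\ref{t:vc}}\label{a:vc}

\begin{proof}[Proof of Lemma~\ref{l:glm}]
Let $h=\lfloor\lg(k/\ln^3k)\rfloor$ and $l=k-\lceil k/\ln k\rceil$. Choose independent uniformly random sets $P_{ij}\subseteq[h]$ for $i\in[k]$, $j\in[l]$. We claim that, with positive probability, for all $S_1,\dots,S_l\subseteq[h]$ there is an injection $\iota:[l]\to[k]$ with $P_{\iota(j)j}=S_j$ for all $j$.

If not, Hall's theorem gives $s\ge1$ indices $j$, sets $S_j$, and $s-1$ indices $i$ outside of which $P_{ij}\ne S_j$ for all these $j$. There are at most $(k\cdot2^h\cdot k)^s\le k^{3s}$ such choices. Each has probability at most $\exp(-2^{-h}s(k-l))\le\exp(-s\ln^2k)$. The sum over $s$ tends to zero, which proves the claim.

Index the vectors by $(j,r)\in[l]\times[h]$, so that $T=lh$. Put $b^{(j,r)}_i=j$ if $r\in P_{ij}$, and $b^{(j,r)}_i=0$ otherwise. Given a subset of $[l]\times[h]$ with sections $S_j$, put $z_{\iota(j)}=j$, and $z_i=k$ for all other $i$. Then $z$ agrees with $b^{(j,r)}$ in some coordinate if and only if $r\in P_{\iota(j)j}=S_j$.
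\end{proof}

\paragraph{Upper bound.}
If $x=d_n/m\ge1$, Lemma~\ref{l:warren} with $\kappa=1$ gives $2^x\le4\eu nx$. Hence $x\le(1+o(1))\lg n$.

\paragraph{Lower bound.}
Let $a=\lceil\ln n\rceil$ and $\nu=\lfloor n/a\rfloor$. Let $\mathcal Y$ be the finite set of matrices $Y$ with zero spare rows and columns in which every column $w\in\R^a$ of every tile satisfies
\[
w_2,\dots,w_a\in[k],\qquad w_1=w_2^2+\dots+w_a^2 .
\]
Fix a matching $(I_i,J_i)_{i\in[k]}$, a position $(r,c)\in\{2,\dots,a\}\times[a]$, and one of the vectors $b$ of Lemma~\ref{l:glm}. With these data we associate $U=\bigcup_iI_i$ and the plant $A=\Phi(D,K/\eta,-K/\eta)$, where $K[J_i,I_i]=e_ce_1^T$, all other entries of $K$ are zero, and $D=\diag(D_1,\dots,D_k)$ with
\[
2D_i=\begin{bmatrix}2b_i^2-\frac12&b_ie_r^T\\ b_ie_r&S\end{bmatrix}.
\]
Here $S$ is diagonal and indexed by $2,\dots,a$, with $S_{rr}=1$ and all other diagonal entries equal to $1/2$.

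Let $Y\in\mathcal Y$. By \eqref{eq:induced}, we have $Y_{11}=0$, and $H$ is block diagonal. Its $i$-th block is $2D_i+\He(we_1^T)$, where $w$ is column $c$ of the tile $Y[I_i,J_i]$. The Schur complement of $S\succ0$ in this block is
\[
2w_1+2b_i^2-\tfrac12-2\sum_{j\notin\{1,r\}}w_j^2-(w_r+b_i)^2=(w_r-b_i)^2-\tfrac12 .
\]
Let $z\in[k]^k$ list the $(r,c)$ entries of the $k$ tiles. If $z_i=b_i$ for some $i$, then $H$ has a negative eigenvalue, and so $\He(XA)$ has a positive one. Otherwise $H\succ0$, and Lemma~\ref{l:block} gives $\He(XA)\prec0$ for small $\eta$. There are finitely many plants and matrices $Y$, so every sufficiently small $\eta$ works for all of them.

By Lemma~\ref{l:glm}, the choice of $z$ produces every pattern on the $T$ plants belonging to this matching and position. The vectors $z$ of different matchings or positions occupy disjoint entries, and they can be chosen independently within $\mathcal Y$. Hence all the plants together are shattered. Their number is
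\[
\frac{(1-o(1))\nu^2}{2k}\cdot a(a-1)\cdot T=\big(\tfrac12-o(1)\big)n^2\lg k=\big(\tfrac12-o(1)\big)n^2\lg n .
\]
Since $\eta$ is arbitrarily small, the matrices $X=I+\eta Y$ lie in any prescribed neighborhood of $I$. \qed

\section{Proof of Theorem~\ref{t:sof}}\label{a:sof}

\subsection{Upper Bound}

Let $N$ be the right-hand side of \eqref{eq:up}. For feasible $P$, the sampled constraints almost surely have a solution. Lemma~\ref{l:warren} with $\kappa=2$, and the inequality $\ln(\eu x)\le x$ with $x=\eps N/(12m)$, give
\[
\ln\mathbb S(2N)\le m\ln\frac{16\eu nN}m\le\frac{\eps N}{12}+m\ln\frac{192n}\eps .
\]
Since $(\ln2)/2\ge1/3$, the right-hand side of \eqref{eq:behw} is at most $2(192n/\eps)^m\eu^{-\eps N/4}\le\delta$.

The rest of the appendix proves \eqref{eq:low} for algorithms that return only a gain. Throughout, $n$ is large in terms of $\gamma$. If both (i) and (ii) hold, either construction may be used.

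\subsection{A System with One Product and Many Solutions}

For integers $L\ge1$ and $R\ge2$, consider the following system in $f,t_0,s_0,\dots,t_L,s_L$:
\begin{align}
&0\le t_i\le1,\quad0\le s_i\le1\quad(0\le i\le L),\qquad t_L=\tfrac12,\quad s_L=\tfrac14,\label{eq:c1}\\
&R^2s_{i-1}-2bRt_{i-1}+b^2\ge\begin{cases}s_i&b\text{ even}\\ s_i-2t_i+1&b\text{ odd}\end{cases}\qquad(i\in[L],\ b=0,\dots,R),\label{eq:c2}\\
&f=t_0,\qquad s_0\le ft_0 .\label{eq:c3}
\end{align}
For $b\in[R]$, define $\phi_b(t,s)\doteq R^2s-(2b-1)Rt+b(b-1)$.

\begin{lemma}\label{l:chain}
The solutions of \eqref{eq:c1}--\eqref{eq:c3} are in bijection with the words $z\in[R]^L$, and they have distinct values of $f$. In the solution with word $z$, the number $\phi_b(t_{i-1},s_{i-1})$ is negative for $b=z_i$ and positive for $b\ne z_i$.
\end{lemma}

\begin{proof}
Put $\Delta_i=s_i-t_i^2$, and let $\sigma_i\in[0,1]$ be the distance from $Rt_{i-1}$ to the even integers. The set $\{0,\dots,R\}$ contains an even number at distance $\sigma_i$ from $Rt_{i-1}$ and an odd number at distance $1-\sigma_i$. For these two values of $b$, \eqref{eq:c2} reads
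\[
R^2\Delta_{i-1}+\sigma_i^2\ge\Delta_i+t_i^2,\qquad R^2\Delta_{i-1}+(1-\sigma_i)^2\ge\Delta_i+(1-t_i)^2 .
\]
Adding them with weights $1-\sigma_i$ and $\sigma_i$ gives $R^2\Delta_{i-1}\ge\Delta_i+(t_i-\sigma_i)^2$. Since $\Delta_L=0$ and $\Delta_0\le0$, we conclude that $s_i=t_i^2$ and $t_i=\sigma_i$ throughout. In particular, $f=t_0$ determines the solution. Conversely, these equalities imply \eqref{eq:c2}.

Given $t_i\in(0,1)$, the equation $\sigma_i=t_i$ has exactly $R$ solutions $t_{i-1}\in[0,1]$, one with $z_i-1<Rt_{i-1}<z_i$ for each $z_i\in[R]$. Working backwards from $t_L=1/2$ gives the bijection. Finally, $\phi_b(t,t^2)=(Rt-b+1)(Rt-b)$.
\end{proof}

\subsection{Storing the Solutions in $X$ and $F$}

We use the tiles of Appendix~\ref{a:block} with $a=4$ and $\nu=\lfloor\gamma n/5\rfloor$. A \emph{cell} is a row of a tile, so it consists of four entries in one row of $Y$. For $r\in[4]$, the $r$-th rows of the $k$ tiles of a matching form a \emph{group}. Let $M$ be the number of cells and $G=M/k$ the number of groups. Then $\nu^2\le M\le2\nu^2$, $k=n^{1-o(1)}$ and $G=n^{1+o(1)}$. Put
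\[
\lambda=\frac{16\eps}k,\qquad
R=\Big\lfloor\frac1{9G\eps}\Big\rfloor\ \text{ in case (i)},\qquad
R=\Big\lfloor\frac1{4\lambda}\Big\rfloor\ \text{ in case (ii)}.
\]
In case (i), we have $\lambda R\le16/(9M)$, $R\ge n^{-1-\gamma/2}/\eps\ge\eps^{-\gamma/4}$ and $n\le1/\eps$. In case (ii), we have $R\ge\sqrt n/\eps$. Thus, in both cases,
\begin{equation}\label{eq:R}
\lambda\le\frac1{4R},\qquad R\ge(n/\eps)^{\gamma/8}.
\end{equation}

We arrange the cells in \emph{chains}. In case (i) there is one chain, of length $L=M$, which lists the cells by nondecreasing row index. In case (ii) each cell is a chain of length $L=1$. A word $z\in[R]^M$, with one digit per cell, selects a solution of \eqref{eq:c1}--\eqref{eq:c3} for each chain. We define $Y_z$ and $F_z$ as follows. The $i$-th cell of a chain holds $(t_{i-1},s_{i-1},t_i,s_i)$. The matrix $Y_z$ is completed symmetrically, and entries that are not mentioned are zero. For each chain, let $(u_0,v)$ and $(u_0,v')$ be the positions of $t_0$ and $s_0$.

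\emph{Case (i).} The entry $F_{11}$ holds $f$. Choose spare indices $o,w,c_1,\dots,c_4$. Put $Y_{vw}=f$, and $Y_{uo}=1$ for all $u\notin\{o,w\}$. When the chain passes for the $j$-th time from a row $u$ to another row $u'$, the two cells involved share a pair $(t_i,s_i)$. Write this pair in both rows $u$ and $u'$, in columns $(c_1,c_2)$ if $j$ is odd and $(c_3,c_4)$ if $j$ is even. There is no conflict, since each row is entered and left at most once. For every $z$, the matrix $y=Y_z$ satisfies the following \emph{row equations}, each of which is affine in a single row of $y$:
\begin{itemize}
\item $y_{uo}=1$ and $y_{ou}=1$ for $u\notin\{o,w\}$;
\item two entries of a row that hold copies of the same variable $t_i$ or $s_i$ are equal (this includes the rows $c_1,\dots,c_4$).
\end{itemize}

\emph{Case (ii).} Let $F_z=\diag(F_0,F_0)$, padded with zeros, where $F_0$ has size $\lfloor n_u/2\rfloor\times\lfloor n_y/2\rfloor$. It has at least $\gamma^2n^2/9\ge M$ entries, so each chain can store its $f$ in an entry of its own. Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the positions of this entry in the two copies. Note that $F_z$ vanishes at $(\alpha',\beta)$ and $(\alpha,\beta')$.

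\subsection{The Plants}

The plants depend on two small numbers $\tau,\eta>0$, chosen below, but not on $z$. Put $\theta_z=(I+\eta Y_z,F_z)$. For an \emph{arbitrary} design $(X,F)$ with $X\succ0$, put
\[
y_{uj}\doteq\frac{X_{uj}}{\eta X_{uu}}\qquad(u\ne j),
\]
and let $f$ denote the gain entry of the chain in question, that is, $F_{11}$ or $F_{\alpha\beta}$. At $\theta_z$ we have $y=Y_z$. If $D$ is diagonal, the $u$-th diagonal entry of the inequality $\He(X\Phi(D,W,E))\prec0$ gives
\begin{equation}\label{eq:diag}
D_{uu}+\eta\sum_{j\notin U}y_{uj}W_{ju}>0\qquad(u\in U).
\end{equation}
This deduction uses only column $u$ of the closed-loop matrix.

Given affine functions $\ell_u(y)=d_u+\sum_{j\notin U}y_{uj}K_{ju}$ for $u\in U$, we say that the plant with $A=\Phi(\diag(d_u),K/\eta,-K/\eta)$, $B=0$ and $C=0$ \emph{imposes} the inequalities $\ell_u>0$. By \eqref{eq:diag}, a design that fails one of them violates the plant.

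\paragraph{Group plants.}
The \emph{structural inequalities} of a cell are the conditions \eqref{eq:c1} and \eqref{eq:c2} on its four entries, with each equality split into two inequalities, and with each inequality $\ell\ge0$ relaxed to $\ell+\tau>0$. There are at most $R+13\le2R$ of them. The \emph{test} $b\in[R]$ of a cell is the inequality $\phi_b>0$ on its first two entries. A group plant has as $U$ the $k$ rows of a group. It imposes on each cell of the group a structural inequality, a test, or the trivial inequality $1>0$. By \eqref{eq:induced}, at $\theta_z$ we have $H=2\diag(\ell_u(Y_z))$. By Lemma~\ref{l:chain}, $H\succ0$ provided that no cell receives the test equal to its digit in $z$.

\paragraph{Row plants (case (i) only).}
Let $\ell_1=\dots=\ell_p=0$ be the row equations of row $u$, possibly with $p=0$. For $\xi\in\{-1,1\}^p$, a row plant has $U=\{u\}$ and imposes $\tau+\sum_j\xi_j\ell_j>0$. At $\theta_z$ we have $H=2\tau$. A design with $|\ell_j(y)|\ge\tau$ for some $j$ violates at least a quarter of the plants of this row. Indeed, for uniform $\xi$, the events $\xi_j\ell_j\le-\tau$ and $\sum_{i\ne j}\xi_i\ell_i\le0$ are independent, and each has probability at least $1/2$.

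\paragraph{Gain plants.}
Each chain has four gain plants, all with $U=\{u_0\}$. Any design that satisfies all four will satisfy
\begin{equation}\label{eq:gain}
|f-y_{u_0v}|<\tau,\qquad y_{u_0v'}<fy_{u_0v}+2\tau .
\end{equation}
At $\theta_z$, each of them will meet the hypotheses of Lemma~\ref{l:block} with $H=2\tau$. When one entry of $F$ enters affinely in just one entry of a matrix, that matrix has the form $A+BFC$, and we give only the closed loop.

The first two plants have closed loops $\Phi(\tau\pm f,\mp e_v/\eta,\pm e_v/\eta)$. They give the first part of \eqref{eq:gain}. At $\theta_z$ they fall under the special case of Lemma~\ref{l:block}, with $H=2\tau$ since $f=t_0$.

In case (i), the other two plants have $D=\tau$ and, respectively,
\begin{align*}
W&=\eta^{-1}(fe_v-e_{v'})-\eta^{-2}e_w,& E&=\eta^{-1}e_{v'}+\eta^{-2}e_w,\\
W&=\eta^{-2}e_w,& E&=-\eta^{-1}fe_v-\eta^{-2}e_w .
\end{align*}
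For these plants, \eqref{eq:diag} reads
\[
\tau+fy_{u_0v}-y_{u_0v'}-y_{u_0w}/\eta>0,\qquad\tau+y_{u_0w}/\eta>0,
\]
and the sum is the second part of \eqref{eq:gain}. At $\theta_z$ we have $Y_{u_0w}=0$ and $s_0=ft_0$, so $H=2\tau$. Moreover, $Y_{22}e_w=fe_v$. Hence $X_{22}W+E=W+E+\eta Y_{22}W$ equals $Y_{22}(fe_v-e_{v'})$ for the first plant and zero for the second, as required.

In case (ii), put $h=F_{\alpha'\beta}$. The third plant is
\[
A=\Phi(\tau,-e_{v'}/\eta,e_{v'}/\eta),\qquad B=(e_{u_0}e_{\alpha'}^T-e_ve_\alpha^T)/\eta,\qquad C=e_\beta e_{u_0}^T+e_{\beta'}e_v^T .
\]
Column $u_0$ of its closed loop is $-(\tau-h/\eta)e_{u_0}-(fe_v-e_{v'})/\eta$. The fourth plant has closed loop $\Phi(\tau+h/\eta,0,0)$. They give
\[
\tau-h/\eta+fy_{u_0v}-y_{u_0v'}>0,\qquad\tau+h/\eta>0,
\]
and again the sum is the second part of \eqref{eq:gain}. At $F_z$, the two closed loops are $\Phi(\tau,K/\eta,-K/\eta)$ with $K=fe_v-e_{v'}$ and $K=0$, so $H=2\tau$.

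\subsection{Choice of $\tau$ and $\eta$}

For a gain $F$, define a word $\hat z(F)\in[R]^M$ chain by chain. Take the word of the solution in Lemma~\ref{l:chain} whose value of $f$ is nearest to the gain entry of the chain, breaking ties by a fixed rule. Call a chain \emph{sound} for $(X,F)$ if its structural inequalities and \eqref{eq:gain} hold and, in case (i), every row equation holds with error less than $\tau$.

\begin{lemma}\label{l:sound}
There is $\tau>0$ such that, for every $\eta>0$ and every design $(X,F)$, each cell of a sound chain fails the test equal to its digit in $\hat z(F)$.
\end{lemma}

\begin{proof}
Let $\tau\le1/2$. In a sound chain, $f$ and all cell entries lie in $[-2,2]$. In case (i), we have $X_{uu}/X_{oo}=y_{ou}/y_{uo}=1+O(\tau)$ for $u\notin\{o,w\}$. Hence $y_{cu}=y_{uc}X_{uu}/X_{cc}=(1+O(\tau))y_{uc}$ for every row $u$ that contains a cell and every $c\in\{c_1,\dots,c_4\}$. The copies of a variable in two consecutive cells are related either by one row equation or through the entries $y_{uc},y_{cu},y_{cu'},y_{u'c}$. So they differ by $O(\tau)$, with an absolute constant.

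In both cases, therefore, $f$ and the cell entries satisfy \eqref{eq:c1}--\eqref{eq:c3} and the identification of copies up to an error $O(\tau)$, uniformly in $\eta$. By compactness, their distance from the finite set of exact solutions tends to zero uniformly as $\tau\to0$. The solutions have distinct values of $f$, and the signs in Lemma~\ref{l:chain} are strict. The claim follows for small $\tau$.
\end{proof}

Fix this $\tau$. There are finitely many words and plants. By Lemma~\ref{l:block}, we can therefore fix $\eta$ so that, for every $z$, we have $I+\eta Y_z\succ0$ and $\theta_z$ satisfies every plant above for which $H\succ0$.

\subsection{The Measures}

For $z\in[R]^M$, a sample from $P_z$ is generated as follows.
\begin{itemize}
\item With probability $1/2$, choose a group uniformly and form a group plant. Independently, each cell $i$ of the group receives each of its structural inequalities with probability $1/(4R)$, each test $b\ne z_i$ with probability $\lambda$, and otherwise the trivial inequality. This is possible by \eqref{eq:R}.
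\item With probability $1/2$, do the following. In case (i), choose uniformly among the four gain plants and the $n$ rows; if a row is chosen, take a uniformly random plant of that row. In case (ii), choose uniformly among the $4M$ gain plants.
\end{itemize}
The design $\theta_z$ satisfies all these plants, so $P_z$ is feasible.

\begin{lemma}\label{l:decode}
If $V(X,F)\le\eps$ under $P_z$, then $\hat z(F)$ agrees with $z$ in at least $M/2$ digits.
\end{lemma}

\begin{proof}
Call a cell \emph{bad} if, given that its group is chosen, $y$ fails the inequality received by the cell with probability at least $\lambda$. The plant of a group with $j$ bad cells is violated with conditional probability at least $1-(1-\lambda)^j\ge\lambda j/2$, since $\lambda j\le16\eps\le1$. If there are $J$ bad cells in total, then $\eps\ge\lambda J/(4G)=4\eps J/M$, so $J\le M/4$. By Lemma~\ref{l:sound}, every cell $i$ of a sound chain with $\hat z_i(F)\ne z_i$ is bad.

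In case (i), the chain is sound. Indeed, each structural inequality is imposed with probability $1/(8GR)>\eps$. A violated gain plant, or an error of at least $\tau$ in a row equation, would give $V(X,F)\ge1/(8(n+4))>\eps$. So at most $M/4$ digits are wrong.

In case (ii), a cell that fails a structural inequality is bad, since $1/(4R)\ge\lambda$. So every cell with a wrong digit is bad or has a violated gain plant. Each gain plant has probability $1/(8M)$, so at most $8\eps M\le M/4$ cells are of the second kind.
\end{proof}

\subsection{Counting Samples}

Let $z$ be uniform on $[R]^M$. One sample gives a specified test $b\ne z_i$ to cell $i$ with probability $p=\lambda/(2G)=8\eps/M$. Consider $N_0=\lfloor(\ln R)/(4p)\rfloor$ samples, and reveal to the algorithm which groups, inequalities and plants were chosen. Let $\Omega_i$ be the set of tests that cell $i$ has not received. The likelihood of the observations is the same for all words in $\prod_i\Omega_i$, and it is zero for all other words. The posterior of $z_i$ is thus uniform on $\Omega_i$, and any guess of $z_i$ is correct with probability at most $\mathbb E[1/|\Omega_i|]$.

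Given $z$, the variable $Z=|\Omega_i|-1$ is a sum of $R-1$ indicators. Its mean is
\[
\mu=(R-1)(1-p)^{N_0}\ge(R-1)\eu^{-2pN_0}\ge\sqrt R/2 .
\]
The indicators have nonpositive covariances, because $(1-2p)^{N_0}\le(1-p)^{2N_0}$. So $Z$ has variance at most $\mu$, and Chebyshev's inequality gives
\[
\mathbb E[1/|\Omega_i|]\le\Pr\{Z<\mu/2\}+2/\mu\le6/\mu\le12/\sqrt R .
\]
By Markov's inequality, a guess based on $N_0$ samples has $M/2$ or more correct digits with probability at most $24/\sqrt R\le1/8$.

By Lemma~\ref{l:decode}, the gain returned by a correct algorithm yields such a guess with probability at least $7/8$. The algorithm must therefore draw more than $N_0$ samples with probability at least $3/4$. For some $z$, its expected number of samples under $P_z$ is then at least
\begin{equation}\label{eq:main}
\frac34\cdot\frac{\ln R}{4p}=\frac{3M\ln R}{128\,\eps}\ge\frac{3\gamma\nu^2}{1024\,\eps}\ln\frac n\eps .
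\end{equation}

It remains to account for $\delta$. Let $q_0$ have closed loop $-I$, and let $q_\pm$ have closed loops $\diag(\mp F_{11},-1,\dots,-1)$. Let $P_\pm$ give probability $2\eps$ to $q_\pm$ and the rest to $q_0$. Both measures are feasible, and success under $P_\pm$ requires $\pm F_{11}>0$. Consider a correct algorithm of cost $\bar N$, and run it on the feasible measure concentrated at $q_0$. It stops within $2\bar N$ samples with probability at least $1/2$. So, for one of the two signs, with probability at least $1/4$ it stops within $2\bar N$ samples and returns a gain that fails under $P_\pm$. Consequently,
\[
\delta\ge\tfrac14(1-2\eps)^{2\bar N}\ge\tfrac14\eu^{-8\eps\bar N},
\]
and $\bar N\ge\ln(1/\delta)/(24\eps)$, since $\delta\le1/8$. Averaging this bound with \eqref{eq:main}, and using $\nu\ge\gamma n/6$, proves \eqref{eq:low}. \qed

\end{document}
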